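# Stale and Drifting Preconditioners in Nonsmooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo and its 4-bit variants multiply each stochastic gradient by a matrix that changes during training. Li, Ding, Toh and Zhou gave an $\mathcal O(1/\sqrt T)$ rate for this iteration on smooth losses. On nonsmooth losses they obtained convergence without a rate, under a Cesàro condition on the preconditioners. We show that, for Lipschitz losses definable in a polynomially bounded o-minimal structure, convergence is governed by the variation of the preconditioners. First, along bounded runs, the probability of being farther than $\delta$ from the stationary set is $\mathcal O(1/\sqrt T)$ without smoothness, once the refresh interval exceeds a threshold independent of $T$. Second, with mean variation $\nu$ per step and $q$ noise moments, the worst-case error floor is $\nu^{1-1/q+o(1)}$. Third, a prescribed preconditioner sequence gives convergence on all such losses if and only if its trace-normalized variation vanishes.

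## 1. Introduction

Matrix preconditioners such as Shampoo [1] are expensive to compute and store. Implementations therefore refresh them only occasionally, and may keep them in low precision. Li, Ding, Toh and Zhou [2] introduced a 4-bit version based on Cholesky factors and error feedback. They analyzed it through the recursion

$$x_{k+1}=x_k-\eta_kH_k(v_k+\xi_k),\qquad v_k\in\partial f(x_k),\tag{1}$$

where $H_k$ is the dequantized preconditioner and $\xi_k$ is noise. Their Theorem 5.1 gives an $\mathcal O(1/\sqrt T)$ rate for smooth $f$. Their Theorem 5.2 gives asymptotic stationarity for nonsmooth $f$, assuming that the Cesàro means of $H_k$ converge along every convergent subsequence of iterates.

Both results restrict how $H_k$ may change. The proof of the first treats $H_k$ as fixed before $\xi_k$ is drawn, although a refresh uses the current sample. This matters. For $f(x)=x^2/2$, independent uniform signs $\xi_k$, $H_k=2+\xi_k$ and $x_0=-1/2$, one has $\mathbb E[x_k]=-1/2$ for every $k$. The hypothesis of the second forces $H_{k+1}-H_k\to0$ (Sec. 4.2). It thus excludes preconditioners that keep jumping by a fixed amount, however rarely.

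**Contribution.** We study the same recursion with the eigenvalue bounds of [2]. We assume neither smoothness nor any limit of $H_k$, and $H_k$ may depend on the current sample.

- We obtain the **$\mathcal O(1/\sqrt T)$ rate without smoothness**, under bounded variance and with a refresh interval that does not grow with $T$ (Theorem 4.1).
- We determine the **price of a moving preconditioner**. Its exponent is $1-1/q$, both for rare jumps and for gradual drift (Theorem 4.2 and Proposition 4.2).
- We replace the Cesàro condition by a variation condition that is **necessary and sufficient** for prescribed preconditioner sequences (Theorem 4.3).

## 2. Related Work

**Preconditioned Stochastic Optimization.** Li, Dong and Lin [3] prove nuclear-norm rates for Shampoo on smooth nonconvex losses. Regret bounds are known for quantized [4] and stale [5] Shampoo. Reddi, Kale and Kumar [6] showed that correlation between the preconditioner and the sample can prevent convergence. For nonsmooth losses, Xiao, Hu, Liu and Toh [7] prove asymptotic convergence of Adam-type methods by coupling the optimizer state and the iterates in one differential inclusion. Lai, Lin and Zhang [8] use a similar coupling for Muon and give counterexamples for fixed momentum. Our conditions require no coupling between the motion of $H_k$ and the step size.

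**Nonsmooth Nonconvex Optimization.** Davis, Drusvyatskiy, Kakade and Lee [9] proved asymptotic stationarity of the stochastic subgradient method on stratifiable functions. Lai and Song [10] bound the diameter of subgradient sequences, and Chzhen and Schechtman [11] give finite-time guarantees on semialgebraic functions. These works use a fixed metric. Goldstein stationarity rates are also known for specially designed methods [12], including matrix methods [13]. The new content of our bounds is their dependence on the motion of the preconditioner.

## 3. Preliminaries

**Notations.** Norms are Euclidean or spectral, and $t_k=\sum_{i<k}\eta_i$. We write $\partial f$ for the Clarke subdifferential and $\Omega=\{x:0\in\partial f(x)\}$. The Goldstein stationarity measure is

$$m_\delta(x)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)\Big).$$

The output $\bar x_T$ is drawn uniformly from $x_0,\dots,x_T$.

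### 3.1. Practical Shampoo

With SGD as base optimizer, 4-bit Shampoo is (1) with $H_k=\mathcal D(\hat R_k)\otimes\mathcal D(\hat L_k)$. The two factors are dequantized inverse fourth roots, recomputed every $T_2$ steps. We use only eigenvalue bounds and the size of $H_{k+1}-H_k$, so the quantizer is otherwise arbitrary.

### 3.2. Definable Losses

Fix a polynomially bounded o-minimal expansion of the real field [14]. *Definable* refers to this structure. Polynomial boundedness means that every definable function of one variable grows at most polynomially at infinity. A family $\{f_p\}$ is definable if $(p,x)\mapsto f_p(x)$ is.

Semialgebraic and globally subanalytic functions are examples. The latter include the empirical squared or cross-entropy loss of a ReLU network, restricted to any ball. Composing with the projection onto that ball gives a Lipschitz definable function on $\mathbb R^d$.

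## 4. Theoretical Analysis

The step sizes are deterministic and positive throughout.

**Assumption 4.1.**

**a)** The loss $f$ belongs to a definable family $\mathcal G$ of $\ell$-Lipschitz functions on $\mathbb R^d$.

**b)** For a filtration $(\mathcal F_k)$, the pair $(x_k,v_k)$ is $\mathcal F_{k-1}$-measurable and $(\xi_k,H_k)$ is $\mathcal F_k$-measurable. For some $q>1$ and $\sigma>0$,
$$\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[\|\xi_k\|^q\mid\mathcal F_{k-1}]\le\sigma^q.$$

**c)** Each $H_k$ is symmetric, and $\lambda I\preceq H_k\preceq I$ for a constant $\lambda>0$.

The family in a) may consist of $f$ alone. Part c) is Assumption 5.1c) of [2], with the upper eigenvalue bound absorbed into $\eta_k$.

All our upper bounds rest on the following deterministic inequality.

**Proposition 4.1.** *For $\alpha\in(0,1/2)$ there is $C=C(\mathcal G,\ell,\lambda,\alpha)$ with the following property. Let $x_0,\dots,x_N$ follow (1) under Assumption 4.1a) and c). Suppose that all $\eta_k\le h$, that $\sum_{k<N-1}\|H_{k+1}-H_k\|\le1$, and that*

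$$\Big\|\sum_{k=i}^{j-1}\eta_k\xi_k\Big\|^2\le h(h+t_j-t_i)\qquad(0\le i<j\le N).\tag{2}$$

*Then*

$$f(x_N)-f(x_0)+\frac{\max_k\|x_k-x_0\|^2}{2(h+t_N)}\le Ch^{1-\alpha}(h+t_N)^\alpha.\tag{3}$$

The proof is in Appendices A.1 and A.2. The metric may change by a constant amount during the run. If it drifts by $\nu$ per step, we can therefore use blocks of $N\approx1/\nu$ steps. Freezing $H_k$ on such a block would create an error of order $\eta\nu N^2\approx\eta N$, which is as large as the whole motion.

### 4.1. Convergence Rates for Nonsmooth Nonconvex Training Loss

**Theorem 4.1.** *Suppose Assumption 4.1 holds with $q=2$. For every compact set $K$ and $\delta>0$, there are $\nu_0,C>0$ depending only on $f,K,\delta,\sigma,\lambda$ such that the following holds. If $\eta_k=\eta$ and, almost surely,*

$$\sum_{k=i}^{j-1}\|H_{k+1}-H_k\|\le1+\nu_0(j-i)\qquad\text{for all }i<j,\tag{4}$$

*then*

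$$\mathbb P\big(\operatorname{dist}(\bar x_T,\Omega)>\delta\ \text{ and }\ x_0,\dots,x_T\in K\big)\le C\Big(\frac1{\eta(T+1)}+\eta\Big).$$

The proof is in Appendix A.4. Shampoo satisfies (4) whenever $T_2\ge1/\nu_0$. With the step size $\eta=c/\sqrt{T+1}$ of [2], the bound is $\mathcal O(1/\sqrt T)$.

The next theorem has explicit exponents and does not need bounded iterates.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, $\eta_k=\eta$, and $x_0$ is deterministic with $\Delta=f(x_0)-\inf f<\infty$. Put*

$$\nu_T=\frac1{T+1}\Big(1+\mathbb E\sum_{k<T}\|H_{k+1}-H_k\|\Big).$$

*For every $b\in(1/q,1)$ there is $C=C(\mathcal G,\ell,\sigma,q,\lambda,b)$ such that, for all $\eta,\delta>0$ and all $T$,*

$$\mathbb E\big[m_\delta(\bar x_T)^2\big]\le C\left[\frac{\Delta}{\eta(T+1)}+\Big(\frac\eta\delta\Big)^{\frac{2(1-b)}{1+b}}+\nu_T^{\,1-b}\right].\tag{5}$$

The proof is in Appendix A.3. The exponent $1-b$ can be taken arbitrarily close to $1-1/q$. No exponent above $1-1/q$ is possible.

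**Proposition 4.2.** *There is a semialgebraic family of nonnegative, $2$-Lipschitz, piecewise linear functions on $\mathbb R^3$ with the following property. For every $q>1$, $\eta>0$ and integer $\tau\ge1$, some run on a member of the family satisfies Assumption 4.1 with $\sigma=2$ and $\lambda=1/4$, and*

$$\liminf_{T\to\infty}\mathbb E\big[m_\delta(\bar x_T)^2\big]\ge c_q\,\tau^{-(1-1/q)}\qquad\text{for every }\delta>0,$$

*where $c_q>0$ depends only on $q$. One can arrange either that $H_k$ changes only at multiples of $\tau$, or that $\|H_{k+1}-H_k\|\le1/\tau$ for all $k$.*

The proof is in Appendix A.5. For Shampoo, $\nu_T\le1/T_2+1/(T+1)$. Consequently, the refresh interval needed to guarantee an error floor $\varepsilon^2$ for (1), uniformly over a definable family, is in the worst case

$$T_2=\varepsilon^{-2q/(q-1)+o(1)}.$$

Under bounded variance this is $\varepsilon^{-4+o(1)}$.

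### 4.2. An Exact Condition for Asymptotic Convergence

Let $W_i=\{k\ge i:t_k<t_i+1\}$. We say that $(H_k)$ has *vanishing variation* if

$$\lim_{i\to\infty}\sum_{k\in W_i}\eta_k\|H_{k+1}-H_k\|=0.\tag{6}$$

**Theorem 4.3.** *Suppose that $\sum_k\eta_k=\infty$, that $\sum_k\eta_k^{\min\{q,2\}}<\infty$, and that $\eta_j\le\kappa\eta_i$ for all $j\ge i$ and some constant $\kappa$.*

**a)** *Under Assumption 4.1, $\operatorname{dist}(x_k,\Omega)\to0$ almost surely on the event that $(x_k)$ is bounded and $(H_k)$ has vanishing variation.*

**b)** *For a deterministic sequence $(H_k)$ satisfying Assumption 4.1c), the following are equivalent.*

1. *The sequence $(H_k/\operatorname{tr}H_k)$ has vanishing variation.*
2. *For every run satisfying Assumption 4.1, $\operatorname{dist}(x_k,\Omega)\to0$ almost surely on the event that $(x_k)$ is bounded.*
3. *Every bounded noiseless run on a convex Lipschitz semialgebraic loss satisfies $\operatorname{dist}(x_k,\Omega)\to0$.*

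The proof is in Appendices A.4 and A.6. Condition (6) holds if $H_{k+1}-H_k\to0$ at any speed. It also holds if the gaps between refreshes tend to infinity at any speed, because gaps of at least $G$ bound the sum in (6) by $\kappa\eta_i+\kappa/G$.

The Cesàro condition of [2] falls under the first case. If $H_k$ had two cluster points along a convergent subsequence of iterates, alternating long stretches near each would give a further subsequence with divergent means. So $H_k$ converges along every such subsequence. For bounded iterates with $x_{k+1}-x_k\to0$, this forces $H_{k+1}-H_k\to0$.

## 5. Conclusion

On definable losses, the variation of the preconditioners decides whether (1) converges and sets its worst-case accuracy. Under the eigenvalue bounds, 4-bit Shampoo reaches any prescribed accuracy with a fixed refresh interval. Its bounded runs approach the stationary set when the interval grows.

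**Limitations.** (a) The constants are not explicit and may depend on the dimension. The endpoint $b=1/q$ in (5) remains open. (b) Our function class is narrower than the Whitney stratifiable class of [2], and Theorem 4.3 needs almost monotone steps. For smooth losses with $H_k$ fixed before sampling, the gradient-norm bound of [2] needs no condition on the variation. (c) The lower bounds concern the recursion (1) with arbitrary admissible subgradients. We do not claim that Shampoo's own statistics generate these examples.

## Appendix A. Proofs in Theoretical Analysis

We use the standard properties of definable sets [14]: closure under first-order formulas, definable choice, $C^1$ cell decomposition, and uniform bounds on the number of connected components in a family. In particular, the subdifferentials of a definable family form a definable family. We also use the following results.

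- **Chain rule and critical values** [9, Theorem 5.8], [15]. Let $g$ be definable and locally Lipschitz, and let $y$ be an absolutely continuous curve. For almost every $s$, $(g\circ y)'(s)=\langle v,y'(s)\rangle$ for all $v\in\partial g(y(s))$. Moreover, $g$ takes finitely many values on its stationary set.
- **Marker–Steinhorn theorem** [16]. Let $A$ be definable, $(p_n)$ a sequence of parameters and $\mathcal U$ an ultrafilter on $\mathbb N$. Then $\{z:(p_n,z)\in A\text{ for most }n\}$ is definable. Here and below, *most* means all $n$ in some member of $\mathcal U$.
- **Lipschitz selection** [17, Theorem 1.1]. Let $F$ assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If its restriction to every set of at most $2^d$ points has an $M$-Lipschitz selection, then $F$ has a $\gamma_dM$-Lipschitz selection, where $\gamma_d$ depends only on $d$.

Unnumbered constants $C$ may change from line to line.

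### A.1. Test Vector Fields

The following fields play the role of Mostowski's stratified Lipschitz vector fields [18].

**Lemma A.1.** *Let $\{g_p\}$ be a definable family of Lipschitz functions on $\mathbb R^d$, let $(p_n)$ be a sequence of parameters, and let $\mathcal U$ be a free ultrafilter. There is a finite partition of $\mathbb R^{d+1}$ into embedded $C^1$ manifolds $S$ with the following property. For each $(x,\varphi)\in S$ and $(u,c)\in T_{(x,\varphi)}S$, there is $M$ such that, for most $n$, some $M$-Lipschitz map $V_n:\mathbb R^d\to\mathbb R^d$ satisfies*

$$V_n(x)=u,\qquad|\langle v,V_n(y)\rangle-c|\le M|g_{p_n}(y)-\varphi|\quad\text{for all }y\text{ and }v\in\partial g_{p_n}(y).\tag{7}$$

*Proof.* For $z=(x,\varphi)$ and $\zeta=(u,c)$, define the compact convex sets

$$F(y)=\big\{w:\ \|w-u\|\le M\|y-x\|,\ \ |\langle v,w\rangle-c|\le M|g_p(y)-\varphi|\ \ \forall v\in\partial g_p(y)\big\}.$$

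Call $(p,M,z,\zeta)$ *feasible* if for all $y_1,\dots,y_{2^d}$ there are $w_i\in F(y_i)$ with $\|w_i-w_j\|\le M\|y_i-y_j\|$. This condition is definable.

Let $\mathcal A_z$ be the set of $\zeta$ for which some $M$ makes $(p_n,M,z,\zeta)$ feasible for most $n$. It is a linear subspace, since selections can be added and scaled. By the Marker–Steinhorn theorem, $\{(z,\zeta):\zeta\in\mathcal A_z\}$ is definable. By Lipschitz selection, each $\zeta\in\mathcal A_z$ admits fields as in (7). It remains to find a partition with $T_zS\subseteq\mathcal A_z$.

*Claim.* Every definable $C^1$ curve $z(s)=(x(s),\varphi(s))$, $s\in[0,1]$, has a point at which $z'(s)\in\mathcal A_{z(s)}$.

Suppose not. The sets

$$B(p,M)=\{s:(p,M,z(s),z'(s))\text{ is infeasible}\}$$

have at most $L$ components, for some integer $L$. For each $M>0$, the points $0,1/L,\dots,1$ all lie in $B(p_n,M)$ for most $n$. Two of them lie in the same component, so some $B(p,M)$ contains an interval of length $1/L$.

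Choose such a parameter $p(M)$ and interval $I(M)$ definably. For $s\in I(M)$, choose definably a tuple $y_i(M,s)$ that witnesses infeasibility. Let $\psi(M,s)$ range over the coordinates of

$$y_i-y_j,\qquad y_i-x(s),\qquad g_{p(M)}(y_i)-\varphi(s).$$

For fixed $M$, these functions are piecewise $C^1$, and the chain rule holds along every $y_i$ at almost every $s$. If $|\partial_s\psi|\le M|\psi|$ held for every $\psi$ at such an $s$, then $w_i=\partial_sy_i$ would be a valid selection. This contradicts the choice of the tuple.

Zeros with nonzero derivative are isolated. Hence the sets $\{s:|\partial_s\psi|>M|\psi|>0\}$ cover almost all of $I(M)$. They have boundedly many components, so one contains an interval $[s_1,s_2]$ of length $c_*>0$ independent of $M$. On this interval, $\log|\psi|$ changes by at least $c_*M$. Choose $\psi,s_1,s_2$ definably. The larger of $|\psi(M,s_2)/\psi(M,s_1)|$ and its reciprocal is then a definable function of $M$ bounded below by $e^{c_*M}$. This contradicts polynomial boundedness and proves the claim.

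Now take a $C^1$ cell of dimension $j\ge1$, with a definable parametrization $\chi$ by an open subset of $\mathbb R^j$. By the claim, each definable set $\{a:\partial_i\chi(a)\notin\mathcal A_{\chi(a)}\}$ has empty interior. Remove the closures of these sets. What remains is a manifold with $T_zS\subseteq\mathcal A_z$, and what was removed has dimension less than $j$. Cell decomposition and induction on dimension complete the proof. ∎

### A.2. Proof of Proposition 4.1

Set $H_N=H_{N-1}$ and

$$\Gamma_j=\sum_{k<j}\|H_{k+1}-H_k\|,\qquad\omega_{ij}=h+t_j-t_i,\qquad r_{ij}=\max_{i\le k\le j}\|x_k-x_i\|.$$

Summation by parts, applied to $\sum H_k\eta_k\xi_k$ and to $\sum H_k^{-1}(x_{k+1}-x_k)$, gives

$$r_{ij}\le C\omega_{ij},\qquad\Big\|\sum_{k=i}^{j-1}\eta_k(v_k+\xi_k)+H_i^{-1}(x_j-x_i)\Big\|\le C(\Gamma_j-\Gamma_i)r_{ij}.\tag{8}$$

Define

$$D=\max_{i<j}\frac{f(x_j)-f(x_i)+\|x_j-x_i\|^2/(2\omega_{ij})}{h^{1-\alpha}\omega_{ij}^\alpha}.$$

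It suffices to bound $D$ uniformly, since (3) then follows by adding the bounds for $(0,k)$ and $(k,N)$.

**Step 1: rescaling.** Suppose $D\to\infty$ along a sequence of runs indexed by $n$. We suppress this index and assume $D\ge1$. After passing to a subinterval of each run, the maximum is attained at $(0,N)$. Put $\theta=h+t_N$. By (8), $D\le C(\theta/h)^{1-\alpha}$, so $h/\theta\to0$. Let

$$A=\max\{Dh^{1-\alpha}\theta^\alpha,\ f(x_0)-f(x_N)\},\qquad R=\sqrt{A\theta},\qquad\mu=\theta/R.$$

Replace $f$ by $g(y)=(f(x_0+Ry)-f(x_0))/A$, and $x_k$ by $(x_k-x_0)/R$. Divide $h$ and all steps by $\theta$, and multiply $v_k$ and $\xi_k$ by $\mu$. The functions $g$ lie in one definable family. Recursion (1) and the second bound in (8) are preserved.

In the new units, $h\to0$, $\omega_{0N}=1$ and $\mu^2h\le h^\alpha$. With $\varphi_k=g(x_k)$,

$$\varphi_j-\varphi_i+\frac{\|x_j-x_i\|^2}{2\omega_{ij}}\le\omega_{ij}^\alpha,\tag{9}$$

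$$\|v_k\|\le\ell\mu,\qquad r_{ij}\le C\mu\omega_{ij},\qquad\Big\|\sum_{k=i}^{j-1}\eta_k\xi_k\Big\|^2\le h^\alpha\omega_{ij}.\tag{10}$$

The number $a=\varphi_N+\|x_N\|^2/2$ is positive, and $\max\{a,-\varphi_N\}=1$. Hence

$$\varphi_N\ge-1,\qquad\varphi_N+\|x_N\|^2=2a-\varphi_N\ge1.\tag{11}$$

For $i\le k\le j$, (9) gives $\varphi_j-\omega_{ij}^\alpha\le\varphi_k\le\varphi_i+\omega_{ij}^\alpha$. In particular, $\varphi_k\in[-2,1]$. Using (9) again, $r_{ij}^2\le2\omega_{ij}(2\omega_{ij}^\alpha+\varphi_i-\varphi_j)$. Put $y_j=\sum_{k<j}\eta_kv_k$. Then (8) and (10) yield

$$r_{ij}^2+\|y_j-y_i\|^2\le C\omega_{ij}\big(2\omega_{ij}^\alpha+\varphi_i-\varphi_j\big).\tag{12}$$

**Step 2: summing against a Lipschitz field.** We use Young's refinement argument [19]. Fix $i<j$, and write $\omega=\omega_{ij}$ and $E=\omega^\alpha+|\varphi_j-\varphi_i|$. We show that every $M$-Lipschitz map $V$ satisfies

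$$\Big|\sum_{k=i}^{j-1}\eta_k\langle V(x_k),v_k\rangle-\langle V(x_i),y_j-y_i\rangle\Big|\le CM\omega E.\tag{13}$$

Let $k(t)$ be the largest index with $t_k\le t$. At level $l$, cut $[i,j]$ at the indices $k(t_i+p2^{-l}(t_j-t_i))$ for $p=0,\dots,2^l$. Stop at the first level $m$ with $2^{-m}\omega\le h$.

Each piece $[i',j']$ at a level $l\le m$ has $\omega_{i'j'}\le5\cdot2^{-l}\omega$. Sum (12) over the pieces. The brackets are nonnegative and the differences of $\varphi$ telescope, so

$$\sum_{\text{pieces}}\big(r_{i'j'}^2+\|y_{j'}-y_{i'}\|^2\big)\le C2^{-l\alpha}\omega E.$$

The sums $\Sigma_l=\sum_{\text{pieces}}\langle V(x_{i'}),y_{j'}-y_{i'}\rangle$ therefore satisfy $|\Sigma_{l+1}-\Sigma_l|\le CM2^{-l\alpha}\omega E$ for $l<m$.

At level $m$, each piece has $\omega_{i'j'}\le3h$. By (10), the first sum in (13) differs from $\Sigma_m$ by at most $CM\mu^2h\omega\le CM\omega E$. Summing over the levels proves (13).

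**Step 3: passing to the limit.** Fix a free ultrafilter. For $t\in[0,1]$, let $x(t),\varphi(t),\Gamma(t),H(t)$ be the limits along it of the corresponding quantities at index $k(t)$. Write $z(t)=(x(t),\varphi(t))$. The function $\Gamma$ is nondecreasing with values in $[0,1]$. For $s<t$, (9) and (12) give

$$\varphi(t)-\varphi(s)\le(t-s)^\alpha,\qquad\|x(t)-x(s)\|\le C\sqrt{t-s}.\tag{14}$$

Apply Lemma A.1 to the functions $g$. Suppose $z(s)\in S$ and $(u,c)\in T_{z(s)}S$. Insert the fields (7) into (13), with $i=k(s)$ and $j=k(t)$. For $i\le k\le j$ we have $|\varphi_k-\varphi_i|\le E$. Also $\varphi_i\to\varphi(s)$ and $V_n(x_i)\to u$. Using (8) and (10) to replace $y_j-y_i$, we obtain

$$\begin{aligned}\big|\langle u,H(s)^{-1}(x(t)-x(s))\rangle+c(t-s)\big|\le{}&CM(t-s)\big((t-s)^\alpha+|\varphi(t)-\varphi(s)|\big)\\&+C\|u\|\big(\Gamma(t)-\Gamma(s)\big)\sqrt{t-s}.\end{aligned}\tag{15}$$

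**Step 4: contradiction.** Let $w=x(1)$ and

$$\Psi(t)=\varphi(t)+2\langle w,x(t)\rangle-\|w\|^2t-\tfrac14\big(t+\Gamma(t)\big).$$

Then $\Psi(0)=0$, and $\Psi(1)\ge1/2$ by (11). By (14), $\Psi(t)-\Psi(s)\le C(t-s)^\alpha$ for $s<t$. For $r\in(0,1/2)$, the time $s_r=\inf\{t:\Psi(t)\ge r\}$ therefore satisfies $\Psi(s_r)=r$. The map $r\mapsto s_r$ is strictly increasing.

For some manifold $S$ of the partition, the set $\{r:z(s_r)\in S\}$ is uncountable. Only countably many of its points are isolated from the right or are discontinuities of $r\mapsto s_r$. Thus there are times $s^{(l)}\downarrow s$ such that $z(s^{(l)})$ and $z(s)$ lie in $S$, and $\Psi(s^{(l)})$ decreases strictly to $\Psi(s)$.

In this step, write $\Delta$ for increments from $s$ to $s^{(l)}$. Since $\Delta\Psi>0$,

$$0<\tfrac14(\Delta t+\Delta\Gamma)<\Delta\varphi+2\langle w,\Delta x\rangle.$$

Together with (14), this shows that $\rho=\|\Delta z\|$ is positive and tends to zero, and that $\Delta t+\Delta\Gamma=O(\rho)$. Along a subsequence, $\Delta z/\rho$ tends to a unit vector $(u,c)\in T_{z(s)}S$, and $\Delta t/\rho$ tends to some $\vartheta\ge0$. Apply (15) to this vector.

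If $u=0$, then $|c|=1$ and (15) says $\Delta t=o(\Delta t)$, which is impossible.

If $u\ne0$, dividing (15) by $\rho$ gives $\langle u,H(s)^{-1}u\rangle+c\vartheta=0$. Hence $\vartheta>0$ and $c\le-\|u\|^2/\vartheta$. It follows that

$$\limsup\frac{\Delta\Psi}{\rho}\le c+2\langle w,u\rangle-\vartheta\|w\|^2-\frac\vartheta4\le-\frac{\|u-\vartheta w\|^2}{\vartheta}-\frac\vartheta4<0.$$

This contradicts $\Delta\Psi>0$. ∎

### A.3. Proof of Theorem 4.2

For a constant $c_0\in(0,1]$ chosen below, define

$$\mathcal R_\delta(i,j)=f(x_j)-f(x_i)+c_0\sum_{k=i}^{j-1}\eta_km_\delta(x_k)^2.$$

This quantity is additive over adjacent intervals. For an interval $I$ of indices, put $\Gamma_I=\sum_{k,k+1\in I}\|H_{k+1}-H_k\|$.

**Lemma A.2.** *Suppose Assumption 4.1 holds, and let $b\in(1/q,1)$. There are $c_0,C_1>0$, depending only on $\mathcal G,\ell,\sigma,q,\lambda,b$, with the following property. Let $I=\{a,\dots,a'-1\}$ contain at most $N$ indices. Suppose $\eta_k\le\eta$ on $I$ and $\delta^2\ge C_1\eta^2N^{1+b}$. Then some nonnegative function $Y_I$ of $(\xi_k)_{k\in I}$ satisfies*

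$$\mathbb E[Y_I\mid\mathcal F_{a-1}]\le C_1N^b,\qquad Y_I\le C_1\Big(N^2+\sum_{k\in I}\|\xi_k\|\Big),$$

$$\mathcal R_\delta(i,j)\le\eta\big(Y_I+C_1N^b\Gamma_I\big)\qquad(a\le i\le j\le a').\tag{16}$$

*Proof.* Put $J=N^{1/q}$ and $h=C_2\eta J\log(2N)$, where $C_2$ is large. Call $k$ *large* if $\|\xi_k\|>J$. Let $\mathcal E$ be the event that the inequality in (2) holds on every subinterval of $I$ with no large index.

We first bound the probability that $\mathcal E$ fails. The conditional means of $\eta_k\xi_k\mathbf 1_{\{\|\xi_k\|\le J\}}$ have total norm at most $\eta N\sigma^qJ^{1-q}=\eta\sigma^qJ\le h/2$. After centering, these increments are bounded by $2\eta J$. On an interval of duration $t$, their conditional variances sum to at most $\eta\sigma Jt$. By Freedman's inequality [20], a coordinate of their sum exceeds $u$ in absolute value with conditional probability at most

$$2\exp\Big(-\frac{u^2}{2\eta\sigma Jt+4\eta Ju/3}\Big).$$

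For $u=\sqrt{h(h+t)/(4d)}$, this is at most $2(2N)^{-cC_2}$ with $c=c(d,\sigma)>0$. A union bound over coordinates and intervals gives $\mathbb P(\mathcal E^c\mid\mathcal F_{a-1})\le N^{-2}$.

Choose $\alpha\in(0,1/2)$ with $(1-\alpha)/q+\alpha<b$. Then

$$h\le h^{1-\alpha}(h+\eta N)^\alpha\le C\eta N^b.$$

On $\mathcal E$, consider a subinterval of $I$ with no large index and with variation at most $1$. Call it a *stretch*. Split it into pieces $[i',j']$, ending each piece when the iterate first moves farther than $\delta/2$ from $x_{i'}$, or when the stretch ends. For a piece of duration $t$, put $Q=r_{i'j'}^2/(h+t)$.

The points $x_{i'},\dots,x_{j'-1}$ are within $\delta$ of one another. At each of them, $m_\delta$ is therefore at most $\|\sum_{k=i'}^{j'-1}\eta_kv_k\|/t$. Use this with (2) and (8) when $t>h$, and use $m_\delta\le\ell$ when $t\le h$. In both cases,

$$\sum_{k=i'}^{j'-1}\eta_km_\delta(x_k)^2\le C(Q+h).$$

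For sufficiently small $c_0$, Proposition 4.1 now gives

$$\mathcal R_\delta(i',j')\le-Q/4+C_3\eta N^b.$$

Every piece except the last has $Q\ge\delta^2/(4(h+\eta N))$. This is at least $4C_3\eta N^b$ when $C_1$ is large. So a whole stretch contributes at most $C_3\eta N^b$ to $\mathcal R_\delta$.

Let $n_I$ be the number of large indices in $I$. After removing them, any subinterval of $I$ splits greedily into at most $1+n_I+\Gamma_I$ stretches. A single step contributes at most $C\eta(1+\|\xi_k\|)$. We use this last bound for the large indices, and for all indices when $\mathcal E$ fails. This proves (16) with

$$Y_I=C\Big(N^b(1+n_I)+\sum_{k\in I\text{ large}}\|\xi_k\|+N^2\mathbf 1_{\mathcal E^c}\Big).$$

Conditionally on $\mathcal F_{a-1}$, the mean of $n_I$ is at most $\sigma^q$, and the mean of the middle sum is at most $\sigma^qJ$. Both bounds on $Y_I$ follow. ∎

To prove Theorem 4.2, take

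$$N=\Big\lfloor\min\Big\{\nu_T^{-1},\ \big(\delta^2/(C_1\eta^2)\big)^{1/(1+b)}\Big\}\Big\rfloor.$$

If $N=0$, then (5) follows from $m_\delta\le\ell$. Otherwise $1\le N\le T+1$. Divide $\{0,\dots,T\}$ into at most $2(T+1)/N$ blocks of length at most $N$. Summing (16) and taking expectations gives

$$c_0\eta\sum_{k=0}^T\mathbb E[m_\delta(x_k)^2]\le\Delta+C_1\eta(T+1)N^b\Big(\frac2N+\nu_T\Big)\le\Delta+3C_1\eta(T+1)N^{b-1}.$$

This implies (5). ∎

### A.4. Proofs of Theorems 4.1 and 4.3a)

**Lemma A.3.** *Fix a compact set $K$ and $\delta,s>0$. There are $\rho,\epsilon,c_1>0$ and a nondecreasing $1$-Lipschitz function $\Theta$ with the following property. Suppose $x_a,\dots,x_{a'}\in K$ have diameter at most $\delta/2$. Suppose also that $t_{a'}-t_a\ge s$, and that $\mathcal R_\rho(i,j)\le\epsilon$ for $a\le i\le j\le a'$. Then*

$$\Theta(f(x_{a'}))\le\Theta(f(x_a)).$$

*If one of these iterates is farther than $\delta$ from $\Omega$, the decrease is at least $c_1$.*

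*Proof.* The map $\partial f$ is upper semicontinuous with compact convex values. On any compact set disjoint from $\Omega$, the function $m_\rho$ is therefore bounded below by one positive constant for all small $\rho$.

Let $\mu_1$ be such a bound for $\{x\in K:\operatorname{dist}(x,\Omega)\ge\delta/2\}$, and put $c_1=c_0\mu_1^2s/2$. Since $f(\Omega)$ is finite, some $r$-neighborhood $U$ of it has measure at most $c_1/2$. Let $\Theta$ have slope $0$ on $U$ and slope $1$ elsewhere.

Let $\mu_2$ be such a bound for $\{x\in K:\operatorname{dist}(f(x),f(\Omega))\ge r/2\}$. Choose $\rho$ valid for both sets, and choose $\epsilon<\min\{c_1/2,\ r/2,\ c_0\mu_2^2s\}$.

If an iterate is farther than $\delta$ from $\Omega$, all of them have $m_\rho\ge\mu_1$. Then $f$ decreases by at least $3c_1/2$, and $\Theta\circ f$ decreases by at least $c_1$.

For the first assertion, we may assume $f(x_{a'})>f(x_a)$. Then $\mathcal R_\rho(a,a')\le\epsilon$ forces $m_\rho(x_k)<\mu_2$ for some $k$. Hence $f(x_k)$ is within $r/2$ of $f(\Omega)$. Moreover,

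$$f(x_k)-\epsilon\le f(x_a)<f(x_{a'})\le f(x_k)+\epsilon.$$

So $\Theta$ is constant between $f(x_a)$ and $f(x_{a'})$. ∎

**Common setup.** We may assume $q\le2$. For constant steps, set $\kappa=1$. Fix $b\in(1/q,1)$, $K$ and $\delta$. Apply Lemma A.3 with $s=\min\{1/2,\ \delta/(8(\ell+\sigma+1))\}$, and choose $N$ with $6\kappa C_1sN^{b-1}\le\epsilon/2$.

Let $\bar\eta_k=\sup_{j\ge k}\eta_j$. This sequence is nonincreasing, and $\eta_k\le\bar\eta_k\le\kappa\eta_k$. Divide the indices into blocks $I$ of length $N$. Let $\eta_I$ be the value of $\bar\eta$ at the start of $I$. We consider blocks for which

$$N\eta_I\le s,\qquad C_1\eta_I^2N^{1+b}\le\rho^2.\tag{17}$$

Group consecutive blocks into *windows* of duration between $s$ and $2s$. Within a window, $\sum_I\eta_I\le3\kappa s/N$, since each $\eta_I$ after the first is at most the mean of $\bar\eta$ on the preceding block.

Take $Y_I$ from Lemma A.2 with radius $\rho$. Call a window *good* if the following sums over it satisfy

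$$\sum_I\eta_I\big(Y_I-\mathbb E[Y_I\mid\mathcal F_{\min I-1}]\big)\le\frac\epsilon2,\qquad\sum_k\eta_k\big(\|\xi_k\|-\mathbb E[\|\xi_k\|\mid\mathcal F_{k-1}]\big)\le s,\tag{18}$$

$$\sum_I\eta_I\Gamma_I\le3s/N.\tag{19}$$

In a good window, (16) gives $\mathcal R_\rho(i,j)\le\epsilon$ for all $i\le j$. The diameter is at most $2s(\ell+\sigma)+s\le\delta/2$. Lemma A.3 therefore applies to every good window whose iterates lie in $K$.

*Proof of Theorem 4.1.* If (17) fails, then $\eta$ is bounded below and the assertion is trivial. Otherwise take $\nu_0=1/N$, so that (4) implies (19). The martingale sums in (18) have variance $O(\eta)$. By Chebyshev's inequality, each window is bad with probability $O(\eta)$.

Let $n_{\rm bad}$ count the bad windows completed by index $T$. There are at most $\eta T/s$ completed windows, so $\mathbb E[n_{\rm bad}]\le C\eta^2T$.

Suppose $x_0,\dots,x_T\in K$. Since $\Theta\circ f$ is bounded on $K$, at most $C(1+n_{\rm bad})$ windows contain an iterate farther than $\delta$ from $\Omega$. This count includes the last, incomplete window. Each window has $O(1/\eta)$ indices. Taking expectations and dividing by $T+1$ proves the theorem. ∎

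*Proof of Theorem 4.3a).* Condition (17) holds for all late blocks. A martingale difference series whose $q$-th moments are summable, with $q\in(1,2]$, converges almost surely [21, Theorem 2.17]. This applies to both series in (18), so (18) holds in all late windows.

A window starting at index $i$ has its steps in $W_i$, and

$$\sum_I\eta_I\Gamma_I\le\kappa\sum_{k\in W_i}\eta_k\|H_{k+1}-H_k\|+N\bar\eta_i.$$

The right side tends to zero by (6), so all late windows are good.

If the run stays in $K$, the values of $\Theta\circ f$ at window endpoints are bounded and eventually nonincreasing. Only finitely many windows can then contain an iterate farther than $\delta$ from $\Omega$. Let $K$ range over balls of integer radius, and $\delta$ over reciprocals of integers. ∎

### A.5. Proof of Proposition 4.2

We construct matrices with spectrum in $[1/2,2]$ for an arbitrary step $\eta$. Halving the matrices and doubling the step gives the stated normalization.

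Take $n=\max\{\tau,n_0\}$, where $n_0=n_0(q)$ is large enough that $\varepsilon\le1/8$ below. Set

$$J=n^{1/q},\qquad\varepsilon=\tfrac12\sqrt{J/n},\qquad w=\eta J,\qquad a=\tfrac12(n\eta\varepsilon+w).$$

Then $\varepsilon(2a-w)=w/4$. On $\mathbb R^2$, define

$$g_0(y)=|y_2+a|+\max\big\{\min\{\varepsilon(a-w-y_1),\,w/4\},\ y_1-a+w\big\}.$$

Let $R$ be the counterclockwise quarter turn, and put

$$g=\min_{0\le i\le3}g_0\circ R^{-i},\qquad f(s,y)=\frac\varepsilon8|s|+g(y).$$

These functions are nonnegative and $2$-Lipschitz. They lie in one semialgebraic family with parameters $(\varepsilon,w,a)$.

On the segment from $P=(-a,-a)$ to $Q=(a-w,-a)$, we have $g_0\le w/4$, while the other three terms are at least $w$. So $g=g_0$ near this segment. It follows that $(-\varepsilon,0)\in\partial g$ along the segment, and that

$$\partial g(P)=[-\varepsilon,0]\times[-1,1],\qquad\partial g(Q)=[-\varepsilon,1]\times[-1,1].$$

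For $e\in\mathbb R^2$ with $\|e\|\le1$, use the preconditioner

$$H(e)=\begin{pmatrix}1&e^\top/2\\e/2&\frac{17}{16}I\end{pmatrix}.$$

When $s>0$, a stochastic subgradient $(\varepsilon/8,u)$ changes $y$ by $-\eta(\varepsilon e+17u)/16$ and $s$ by $-\eta(\varepsilon/8+\langle e,u\rangle/2)$. Start from $s>0$, $y=P$ and $e=(1,0)$. One round has three phases.

1. Use $u=-\varepsilon e$ for $n$ steps. Then $y$ moves from $P$ to $Q$, and $s$ increases by $3n\eta\varepsilon/8$.
2. Use $u=-(\varepsilon+16J\chi)e/17$, with independent $\chi\sim\operatorname{Bernoulli}(1/n)$. The point $y$ stays at $Q$ until the first success, when it jumps to $RP$. The mean of $u$ is $-(\varepsilon+64\varepsilon^2)e/17\in\partial g(Q)$. The noise has $L^q$ norm at most $2Jn^{-1/q}=2$.
3. Change $e$ to $(0,1)$, either at the next multiple of $\tau$ or linearly over $\tau$ steps. Meanwhile use $u=-\varepsilon e/17\in\partial g(RP)$, which keeps $y$ fixed.

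Repeat the round, rotated by $R$. If $s$ ever becomes nonpositive, freeze $H$ and use exact subgradients thereafter.

In phases 2 and 3, each step lowers $s$ by at most $\eta\varepsilon/8$. Round $i$ therefore increases $s$ by at least $(\eta\varepsilon/8)(2n-G_i)$, where the $G_i$ are independent geometric variables with mean $n$. At all times within the round, the change in $s$ is at least the minimum of this quantity and zero.

By the maximal inequality for sample means, with probability at least $1/2$ we have $\sum_{i\le j}G_i\le2nj$ for every $j$. On this event $s$ stays positive, and it tends to infinity almost surely by the strong law. Once $s>\delta$, every vector in the definition of $m_\delta$ has first coordinate $\varepsilon/8$. Hence

$$\liminf_{T\to\infty}\mathbb E[m_\delta(\bar x_T)^2]\ge\frac{\varepsilon^2}{128}=\frac{n^{-(1-1/q)}}{512}.\qquad∎$$

### A.6. Proof of Theorem 4.3b)

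For $1\Rightarrow2$, apply part a) with steps $\eta_k\operatorname{tr}H_k$ and preconditioners $H_k/\operatorname{tr}H_k$. The implication $2\Rightarrow3$ is immediate. We now assume that 1 fails and construct a run that violates 3.

**Choosing a direction.** Consider the finitely many unit vectors $a$ of the form $e_i$ or $(e_i+e_j)/\sqrt2$ with $i\ne j$. For $H,H'$ satisfying Assumption 4.1c),

$$\Big\|\frac H{\operatorname{tr}H}-\frac{H'}{\operatorname{tr}H'}\Big\|\le C\max_a\Big\|\frac{Ha}{\langle a,Ha\rangle}-\frac{H'a}{\langle a,H'a\rangle}\Big\|.$$

To see this, call the maximum $\epsilon$. Each $(H')^{-1}Ha$ is within $C\epsilon$ of a multiple of $a$. Comparing $e_i$, $e_j$ and their sum shows that the multipliers agree up to $C\epsilon$. So $H$ is within $C\epsilon$ of a multiple of $H'$, which gives the inequality.

Since 1 fails, there are such a vector $a$ and a coordinate vector $w$ for which the bounded sequence $p_k=\langle w,H_ka\rangle/\langle a,H_ka\rangle$ satisfies

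$$\limsup_{i\to\infty}\sum_{k\in W_i}\eta_k|p_k-p_{k+1}|>0.$$

By telescoping and summation by parts, both

$$\sum_{k\in W_i}(\bar\eta_k-\bar\eta_{k+1})|p_k-p_{k+1}|\qquad\text{and}\qquad\sum_{k\in W_i}\bar\eta_{k+1}(p_k-p_{k+1})$$

are $O(\bar\eta_i)$. Hence $\limsup_i\sum_{k\in W_i}\eta_{k+1}(p_k-p_{k+1})_+>0$. There is thus $c>0$ such that infinitely many $W_i$ contain a set $Z_i$ of indices of equal parity with

$$p_k>p_{k+1}\ \text{ on }Z_i,\qquad\frac\lambda2\sum_{k\in Z_i}\eta_{k+1}(p_k-p_{k+1})\ge3c.\tag{20}$$

**The loss.** For a small $\varepsilon\in(0,\lambda/2]$ and $A=3\kappa/\lambda$, let

$$f(x)=\max\{\langle a,x\rangle,\,-A\langle a,x\rangle\}+\varepsilon\|x\|.$$

This function is convex, Lipschitz and semialgebraic, and $\Omega=\{0\}$. Write $u(x)=x/\|x\|$, with $u(0)=0$. On $a^\perp$, every vector $\theta a+\varepsilon u(x)$ with $\theta\in[-A,1]$ is a subgradient. Any step with a subgradient of the form $\theta a+\varepsilon u(x_k)$ satisfies

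$$\big|\langle w,x_{k+1}-x_k\rangle-p_k\langle a,x_{k+1}-x_k\rangle\big|\le(1+1/\lambda)\varepsilon\eta_k.\tag{21}$$

From a point $x_k\in a^\perp$ we use two kinds of moves.

*Holding.* Choose $\theta$ so that $\langle a,H_kv_k\rangle=0$. Then $|\theta|\le1/2$ and $x_{k+1}\in a^\perp$. Moreover,

$$\langle x_k,H_kv_k\rangle=\frac{\|x_k\|}{\varepsilon}\langle v_k,H_kv_k\rangle\ge\varepsilon\lambda\|x_k\|.$$

Hence $\|x_{k+1}\|^2\le\|x_k\|^2-2\varepsilon\lambda\eta_k\|x_k\|+\eta_k^2$. Holding forever would drive $x_k$ to $0$. During holding, the norm never exceeds the larger of its initial value and a fixed constant.

*Hopping.* By varying $\theta$, the height $y=\langle a,x_{k+1}\rangle$ can be given any value in $[\lambda\eta_{k+1}/2,\ 2\eta_{k+1}]$. The next step lowers the height by

$$\eta_{k+1}\big\langle a,H_{k+1}\big(a+\varepsilon u(x_{k+1})\big)\big\rangle.$$

This is a continuous function of $y$ with values in the same interval. Choose $y$ to be a fixed point, so that $x_{k+2}\in a^\perp$. Up to the errors in (21), the two steps change $\langle w,x\rangle$ by $y(p_k-p_{k+1})$.

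**The run.** Start at $0$. Hold until reaching an index $i$ that satisfies (20), $\|x_i\|\le c$ and $\bar\eta_i\le1/2$. Within $W_i$, hop at each $k\in Z_i$ and hold otherwise. The hops do not overlap, because their starting indices have equal parity.

This phase has duration at most $2$, so it moves $x$ by a bounded amount. By (20) and (21), it increases $\langle w,x\rangle$ by at least $3c-2(1+1/\lambda)\varepsilon$. This is at least $2c$ for small $\varepsilon$, so the phase ends with $\|x\|\ge c$.

Return to holding and repeat. The resulting run is bounded and noiseless, and $\operatorname{dist}(x_k,\Omega)\ge c$ infinitely often. Hence 3 fails. ∎
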